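# A One-Pass Proof of the Sequential Decomposition for Real-Time Communication with Noisy Feedback

Claude

*Autonomous unpublished manuscript*

*Abstract*— A Markov source is sent in real time over a discrete memoryless channel to a finite-memory receiver, and a second such channel provides feedback. For finite alphabets and a finite horizon, Mahajan and Teneketzis showed that a set of nested optimality equations yields a design of minimum expected distortion. Their proof uses two dynamic programs, one to restrict the form of the encoder and one to optimize the restricted system. We give a self-contained proof of the same theorem that dispenses with the first. An arbitrary encoder moves the information state to an average of the states that restricted encoders can reach, and the value functions are concave. A single chain of inequalities then bounds the distortion of every design.

## I. Problem Formulation

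We work with the system of Mahajan and Teneketzis [1]. The horizon $T$ and all alphabets are finite. The source $\{X_t\}$ is a Markov chain with initial law $P_{X_1}$ and transition probabilities $P(x'|x)$.¹ The forward noise $\{N_t\}$ and the backward noise $\{\tilde N_t\}$ are i.i.d. sequences, and the three sequences are mutually independent.

At stage $t$ the encoder knows $E_t:=(X^t,Z^{t-1},\tilde Y^{t-1})$, where $X^t$ abbreviates $(X_1,\dots,X_t)$. The channel input, channel output, feedback symbol, estimate, and receiver memory are

$$Z_t=c_t(E_t),\qquad Y_t=h(Z_t,N_t),\qquad \tilde Y_t=\tilde h(Y_t,\tilde N_t), \tag{1a}$$

$$\hat X_t=g_t(Y_t,M_{t-1}),\qquad M_t=l_t(Y_t,M_{t-1}), \tag{1b}$$

with $M_0$ a constant. Calligraphic letters denote the alphabets. We write $W(y|z)$ and $\tilde W(\tilde y|y)$ for the transition probabilities of the channels $h$ and $\tilde h$.

A *design* $(C,G,L)$ consists of rules $c_t,g_t,l_t$ for $t=1,\dots,T$. Here $c_t$ is any $\mathcal Z$-valued function of $E_t$, while $g_t$ and $l_t$ range over the sets $\mathscr G$ and $\mathscr L$ of all maps from $\mathcal Y\times\mathcal M$ to $\hat{\mathcal X}$ and to $\mathcal M$. Given a distortion function $\rho:\mathcal X\times\hat{\mathcal X}\to[0,\rho_{\max}]$, put

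$$\mathcal J_T(C,G,L):=\mathbb E\Big\{\sum_{t=1}^T\rho(X_t,\hat X_t)\Big\}. \tag{2}$$

*Problem 1:* Find the minimum $\mathcal J_T^*$ of (2) over all designs, and a design that attains it.

The main result of [1], its Theorem 3, solves this problem in two passes. The first fixes the receiver and uses Markov decision theory to show that the encoder needs only $X_t$ and its belief about $M_{t-1}$. The second optimizes over such *separated* encoders by a deterministic dynamic program on probability laws, in the manner of Witsenhausen [3]. The proofs of the supporting lemmas are deferred to [2]. The same two-pass plan is followed for channels without feedback [4], [5] and, with a coordinator in the second pass, for other teams [6], [7]. General conditions under which private histories can be compressed are given in [8].

Our contribution is to show that the first pass is unnecessary. The equations of the second pass already bound the distortion of every design, separated or not. The theorem, the beliefs, and the information states are those of [1], but we assume none of its lemmas and no theorem of stochastic control.

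Section II computes the evolution of the information states. Section III proves the averaging property that replaces the first pass. Section IV proves the theorem, and Section V compares the two proofs and credits the ingredients.

¹ We continue the source to time $T+1$ for convenience. If the transition probabilities vary with $t$, the only change is a subscript $t$ on $P$ and on ${}^3Q$ below.

## II. Preliminaries

### A. Beliefs and Information States

Let $\mathbb P(\mathcal A)$ be the set of PMFs on a finite set $\mathcal A$.

*Definition 1:* Under a given design, the encoder's *beliefs* are

$$\begin{aligned}
{}^1B_t(m)&:=\Pr(M_{t-1}=m\mid E_t),\\
{}^2B_t(y,m)&:=\Pr(Y_t=y,M_{t-1}=m\mid E_t,Z_t),\\
{}^3B_t(y,m)&:=\Pr(Y_t=y,M_{t-1}=m\mid E_t,Z_t,\tilde Y_t).
\end{aligned} \tag{3}$$

The *information state* ${}^i\pi_t$ is the law of ${}^iS_t$, where

$$\begin{aligned}
{}^1S_t&:=(X_t,M_{t-1},{}^1B_t),\\
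{}^2S_t&:=(X_t,Y_t,M_{t-1},{}^2B_t),\\
{}^3S_t&:=(X_t,Y_t,\tilde Y_t,M_{t-1},{}^3B_t).
\end{aligned} \tag{4}$$

Let ${}^i\Pi$ be the set of all probability measures on the product of alphabets and simplex in which ${}^iS_t$ lies. Under any design, each variable above takes finitely many values. The initial state ${}^1\pi_1$ is the same for all designs.

A *separated rule* is a Borel map $\gamma:\mathcal X\times\mathbb P(\mathcal M)\to\mathcal Z$, and $\mathscr C_S$ is the set of these rules.²

*Definition 2:* For $b\in\mathbb P(\mathcal M)$ and $\beta\in\mathbb P(\mathcal Y\times\mathcal M)$, define the PMFs

$$\begin{aligned}
{}^2F(b,z)(y,m)&:=b(m)\,W(y|z),\\
{}^3F(\beta,\tilde y)(y,m)&\;\propto\;\beta(y,m)\,\tilde W(\tilde y|y),\\
{}^1F(\beta,l)(m')&:=\beta\{(y,m):l(y,m)=m'\},
\end{aligned} \tag{5}$$

with ${}^3F(\beta,\tilde y):=\beta$ if the normalizing sum is zero. Define three Markov kernels by the following moves and probabilities:

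$$\begin{aligned}
{}^1Q(\gamma):&\quad (x,m,b)\to\big(x,y,m,{}^2F(b,\gamma(x,b))\big) &&\text{w.p. } W(y|\gamma(x,b)),\\
{}^2Q:&\quad (x,y,m,\beta)\to\big(x,y,\tilde y,m,{}^3F(\beta,\tilde y)\big) &&\text{w.p. } \tilde W(\tilde y|y),\\
{}^3Q(l):&\quad (x,y,\tilde y,m,\beta)\to\big(x',l(y,m),{}^1F(\beta,l)\big) &&\text{w.p. } P(x'|x).
\end{aligned} \tag{6}$$

These are explicit forms of the transformations in [1]. They act linearly on measures and preserve finiteness of support.

The function ${}^2\rho(\pi,g):=\int\rho(x,g(y,m))\,d\pi$ is linear in $\pi\in{}^2\Pi$, and by its definition every design satisfies

$$\mathcal J_T(C,G,L)=\sum_{t=1}^T{}^2\rho({}^2\pi_t,g_t). \tag{7}$$

### B. Evolution under an Arbitrary Design

Put $U_t:=(X_t,{}^1B_t)$. For $u=(x,b)$ and $z\in\mathcal Z$, let $\nu(u,z)\in{}^2\Pi$ be the law of $(x,Y,M,\beta)$, where $\beta={}^2F(b,z)$ and $(Y,M)$ has PMF $\beta$.

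*Lemma 1:* For every design, every stage $t$, and every $\gamma\in\mathscr C_S$,

$${}^2\pi_t=\mathbb E\{\nu(U_t,Z_t)\},\qquad {}^1Q(\gamma)\,{}^1\pi_t=\mathbb E\{\nu(U_t,\gamma(U_t))\}, \tag{8}$$

$${}^3\pi_t={}^2Q\,{}^2\pi_t,\qquad {}^1\pi_{t+1}={}^3Q(l_t)\,{}^3\pi_t. \tag{9}$$

*Proof.* Condition on a value $e$ of $E_t$ that has positive probability. This fixes $U_t=u=(x,b)$ and $Z_t=z$. The pair $(E_t,M_{t-1})$ is a function of $(X^t,N^{t-1},\tilde N^{t-1})$. Given the latter, $N_t$, $\tilde N_t$, and $X_{t+1}$ are independent, the noises have their original laws, and $X_{t+1}$ has law $P(\cdot|X_t)$. Hence the conditional PMF of $(M_{t-1},Y_t,\tilde Y_t,X_{t+1})$ given $e$ is

$$b(m)\;W(y|z)\;\tilde W(\tilde y|y)\;P(x'|x). \tag{10}$$

Reading this product from left to right gives

$${}^2B_t={}^2F(b,z),\qquad {}^3B_t={}^3F({}^2B_t,\tilde Y_t),\qquad {}^1B_{t+1}={}^1F({}^3B_t,l_t). \tag{11}$$

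The first identity is a marginal of (10), and the second is Bayes' rule. For the third, note that $E_{t+1}$ adds only $X_{t+1}$ to $(E_t,Z_t,\tilde Y_t)$. The last factor of (10) is free of $(y,m)$, so $(Y_t,M_{t-1})$ still has law ${}^3B_t$ given $E_{t+1}$, and $M_t$ is its image under $l_t$.

Given $e$, therefore, ${}^2S_t$ has law $\nu(u,z)$. Also, ${}^1S_t=(x,M_{t-1},b)$ with $M_{t-1}$ distributed as $b$, and ${}^1Q(\gamma)$ sends this law to $\nu(u,\gamma(u))$. Averaging over $e$ gives (8).

By (11) and the last two factors of (10), the steps ${}^2S_t\to{}^3S_t$ and ${}^3S_t\to{}^1S_{t+1}$ follow the kernels ${}^2Q$ and ${}^3Q(l_t)$, whatever $e$ is. Averaging over $e$ gives (9). □

## III. A Structural Property of All Encoders

If $Z_t=\gamma(U_t)$, then (8) says that ${}^2\pi_t={}^1Q(\gamma)\,{}^1\pi_t$. For an encoder that uses its whole history, this relation still holds on average.

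*Lemma 2:* For every design and every stage $t$, there are weights $\lambda_\gamma\ge0$ on finitely many separated rules, summing to one, such that

$${}^2\pi_t=\sum_\gamma\lambda_\gamma\,{}^1Q(\gamma)\,{}^1\pi_t. \tag{12}$$

*Proof.* Draw a random separated rule $\Gamma$, independently of the system, as follows. For each of the finitely many $u$ with $\Pr(U_t=u)>0$, draw $\Gamma(u)$ independently from the PMF $\Pr(Z_t=\cdot\mid U_t=u)$. Elsewhere let $\Gamma$ equal a fixed symbol. Then $(U_t,\Gamma(U_t))$ has the same law as $(U_t,Z_t)$. With $\lambda_\gamma:=\Pr(\Gamma=\gamma)$, the two parts of (8) give

$${}^2\pi_t=\mathbb E\{\nu(U_t,\Gamma(U_t))\}=\sum_\gamma\lambda_\gamma\,\mathbb E\{\nu(U_t,\gamma(U_t))\}=\sum_\gamma\lambda_\gamma\,{}^1Q(\gamma)\,{}^1\pi_t.\qquad\square$$

## IV. Globally Optimal Designs

### A. The Deterministic Problem

A *meta-design* $\Delta$ consists of maps ${}^1\Delta_t:{}^1\Pi\to\mathscr C_S$, ${}^2\Delta_t:{}^2\Pi\to\mathscr G$, and ${}^3\Delta_t:{}^3\Pi\to\mathscr L$ for $t=1,\dots,T$. Starting from ${}^1\pi_1$, it generates rules and states by

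$$\begin{aligned}
\gamma_t&={}^1\Delta_t({}^1\pi_t), & {}^2\pi_t&={}^1Q(\gamma_t)\,{}^1\pi_t,\\
g_t&={}^2\Delta_t({}^2\pi_t), & {}^3\pi_t&={}^2Q\,{}^2\pi_t,\\
l_t&={}^3\Delta_t({}^3\pi_t), & {}^1\pi_{t+1}&={}^3Q(l_t)\,{}^3\pi_t.
\end{aligned} \tag{13}$$

*Problem 2:* Find a meta-design of least cost $\sum_{t=1}^T{}^2\rho({}^2\pi_t,g_t)$.

The generated rules define a design with $Z_t=\gamma_t(X_t,{}^1B_t)$. This is not circular, because ${}^1B_t$ is a function of $E_t$ determined by the rules of earlier stages. (On histories of probability zero, send any symbol.) By Lemma 1 and induction on $t$, the information states of this design are the states in (13). By (7), its distortion equals the cost of $\Delta$.

### B. The Nested Optimality Equations

*Theorem 1 ([1, Theorem 3]):* For the system of Section I, define functions ${}^iV_t$ on ${}^i\Pi$ by ${}^1V_{T+1}:=0$ and, for $t=T,\dots,1$,

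$${}^1V_t(\pi):=\inf_{\gamma\in\mathscr C_S}{}^2V_t\big({}^1Q(\gamma)\,\pi\big), \tag{14a}$$

$${}^2V_t(\pi):=\min_{g\in\mathscr G}{}^2\rho(\pi,g)+{}^3V_t\big({}^2Q\,\pi\big), \tag{14b}$$

$${}^3V_t(\pi):=\min_{l\in\mathscr L}{}^1V_{t+1}\big({}^3Q(l)\,\pi\big). \tag{14c}$$

Let $\Delta^*$ be any meta-design that selects a minimizer in (14) wherever one exists. Then minimizers exist at all states that $\Delta^*$ visits, $\Delta^*$ is optimal for Problem 2, the design it generates is optimal for Problem 1, and

$$\mathcal J_T^*={}^1V_1({}^1\pi_1). \tag{15}$$

*Proof.* Each ${}^iV_t$ takes values in $[0,T\rho_{\max}]$. Each is concave, since it is obtained from the zero function by composing with linear maps, adding linear functions, and taking infima.

Take any design, with its information states and the weights of Lemma 2. Then

$$\begin{aligned}
{}^1V_t({}^1\pi_t)
&\overset{(a)}{\le}\sum_\gamma\lambda_\gamma\,{}^2V_t\big({}^1Q(\gamma)\,{}^1\pi_t\big)\\
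&\overset{(b)}{\le}{}^2V_t({}^2\pi_t)\\
&\overset{(c)}{\le}{}^2\rho({}^2\pi_t,g_t)+{}^1V_{t+1}({}^1\pi_{t+1}).
\end{aligned} \tag{16}$$

Here $(a)$ uses (14a), $(b)$ uses concavity and (12), and $(c)$ uses (14b), (14c), and (9). Summing over $t$ and applying (7), we get

$${}^1V_1({}^1\pi_1)\le\mathcal J_T(C,G,L).$$

The same bound holds for the cost of any meta-design, since that cost is the distortion of a design.

It remains to show that $\Delta^*$ meets the bound. Every state it visits has finite support, because ${}^1\pi_1$ does. For such a state $\pi\in{}^1\Pi$, the measure ${}^1Q(\gamma)\pi$ depends on $\gamma$ only through its values at finitely many points, so the infimum in (14a) is attained. The other two minima are over finite sets. Thus $\Delta^*$ selects a minimizer at every step. For the design it generates, (12) holds with all the weight on $\gamma_t$, and each inequality in (16) becomes an equality. Its distortion, which is also the cost of $\Delta^*$, is therefore ${}^1V_1({}^1\pi_1)$. □

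The structural theorem for encoders, on which [1] builds its proof, now follows as a by-product.

*Corollary 1 ([1, Theorem 1]):* For any fixed $G$ and $L$, some encoding strategy of the form $Z_t=\gamma_t(X_t,{}^1B_t)$ minimizes $\mathcal J_T(\cdot,G,L)$.

*Proof.* At stage $t$, replace $\mathscr G$ by $\{g_t\}$ and $\mathscr L$ by $\{l_t\}$, both in (14) and in the definitions of design and meta-design. The proof of Theorem 1 applies unchanged. □

*Remark:* Problem 2 can also be started from an arbitrary $\pi\in{}^1\Pi$, even one that arises from no design. The chain (16), with all the weight on $\gamma_t$, holds along every trajectory of (13), so ${}^1V_1(\pi)$ is again a lower bound. Choosing $\varepsilon$-minimizers in (14a) comes within $T\varepsilon$ of it, and $\Delta^*$ attains it whenever the infima along its path are attained.

## V. Discussion and Conclusion

Both proofs must compute how beliefs and information states evolve. Our Lemma 1 does the work of Lemmas 1 and 3 of [1] from the single product (10), and it does so for all designs. The main saving comes afterwards. The argument of [1] goes on to

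1. show that $(X_t,{}^1B_t)$ is a controlled Markov process for each fixed receiver;
2. rewrite the distortion as a running cost of that process;
3. invoke the optimality of deterministic Markov policies, which rests on a stochastic dynamic program with its own value functions;
4. invoke deterministic dynamic programming for the reduced problem.

Here steps 1–3 are replaced by Lemma 2 and inequality $(b)$, and step 4 is the rest of (16). The only value functions are those in the statement of the theorem. We also never compare two encoding strategies. The random rule $\Gamma$ is not run in the system and serves only to write one measure as an average of others.

The ingredients are classical. Replacing a history-dependent action by its conditional law given the current state is the device of Derman and Strauch [9]. Representing a randomized rule as a mixture of deterministic ones goes back to Kuhn [10]. Concavity of value functions is familiar from partially observed control [11] and from dynamic programs over probability laws for teams [12]. We claim only their combination in (16), which we have not seen used for this theorem. Our comparison is with the argument as presented in [1]; we have not consulted the journal version [2].

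The optimality equations themselves are unchanged, so they are no easier to solve numerically than before.

## References

[1] A. Mahajan and D. Teneketzis, "On real-time communication systems with noisy feedback," arXiv:0709.3753, 2007.

[2] A. Mahajan and D. Teneketzis, "On the design of globally optimal communication strategies for real-time noisy communication systems with noisy feedback," *IEEE J. Select. Areas Commun.*, vol. 26, no. 4, 2008.

[3] H. S. Witsenhausen, "A standard form for sequential stochastic control," *Mathematical Systems Theory*, vol. 7, no. 1, pp. 5–11, 1973.

[4] D. Teneketzis, "On the structure of optimal real-time encoders and decoders in noisy communication," *IEEE Trans. Inform. Theory*, vol. 52, no. 9, pp. 4017–4035, 2006.

[5] A. Mahajan and D. Teneketzis, "A decision theoretic framework for real-time communication," arXiv:cs/0511026, 2005.

[6] A. Mahajan, "Optimal decentralized control of coupled subsystems with control sharing," *IEEE Trans. Automat. Control*, vol. 58, no. 9, pp. 2377–2382, 2013.

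[7] A. Dave and A. A. Malikopoulos, "A dynamic program for a team of two agents with nested information," arXiv:2103.10028, 2021.

[8] H. Tavafoghi, Y. Ouyang, and D. Teneketzis, "A unified approach to dynamic decision problems with asymmetric information, Part I: Non-strategic agents," arXiv:1812.01130, 2018.

[9] C. Derman and R. E. Strauch, "A note on memoryless rules for controlling sequential control processes," *Ann. Math. Statist.*, vol. 37, no. 1, pp. 276–278, 1966.

[10] H. W. Kuhn, "Extensive games and the problem of information," in *Contributions to the Theory of Games II*, Princeton University Press, 1953, pp. 193–216.

[11] R. D. Smallwood and E. J. Sondik, "The optimal control of partially observable Markov processes over a finite horizon," *Operations Research*, vol. 21, no. 5, pp. 1071–1088, 1973.

[12] J. S. Dibangoye, C. Amato, O. Buffet, and F. Charpillet, "Optimally solving Dec-POMDPs as continuous-state MDPs," *J. Artificial Intelligence Research*, vol. 55, pp. 443–497, 2016.
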